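# The Minimax Regret of Online Influence Maximization with $k$ Seeds

Claude

*Autonomous unpublished manuscript*

## Abstract

Online influence maximization is a standard application of combinatorial bandits, yet the dependence of its optimal regret on the number of seeds has remained unknown. We determine it for the independent cascade model with edge-level feedback. We propose an elimination algorithm with regret $\tilde O(\mathrm{OPT}\sqrt{nT/k}+n^4)$ on every directed network, where $n$ is the number of nodes, $k$ is the number of seeds, $T$ is the horizon, and $\mathrm{OPT}$ is the optimal spread. A lower bound matches the leading term in all four parameters, up to logarithmic factors. For long horizons the worst-case regret is therefore $\tilde\Theta(n^{3/2}\sqrt{T/k})$, which decreases as seeds are added. We also prove that node-level feedback forces regret $\Omega(\mathrm{OPT}\sqrt{nT})$, so the two feedback models are separated by a factor of $\sqrt k$, up to logarithms.

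## 1 Introduction

Influence maximization asks for $k$ seed users from whom a random cascade reaches as much of a network as possible (Kempe et al., 2003). In applications the transmission probabilities are rarely known. The online problem models this as a repeated game. The learner chooses seeds, watches the cascade, and balances the spread it obtains now against what it learns for later rounds.

The problem is usually treated as a combinatorial bandit with one arm per edge (Chen et al., 2016; Wen et al., 2017; Wang and Chen, 2017). This gives the right dependence on the horizon, but leaves polynomial gaps in the other parameters. The role of $k$ is particularly unclear. More seeds bring more observations per round, but also exponentially more actions to compare.

In this paper we show that, for $k\le n/32$ and polynomially long horizons, the minimax regret is
$$\tilde\Theta\Big(\frac{\mathrm{OPT}}{k}\sqrt{knT}\Big).$$
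This is the regret of a linear semi-bandit that picks $k$ out of $n$ items, each worth $\mathrm{OPT}/k$ (Kveton et al., 2015). Dense edges, cycles and long cascades add nothing to the leading term.

Our analysis uses the fact that no node adds more than $O(\mathrm{OPT}/k)$ to a nearly optimal seed set. The main difficulty is that this says little about nodes which the seed set already activates reliably. Such nodes can be worth far more, and the remaining seeds can overfit their estimation errors. We control these errors by evaluating the same nodes against *other* nearly optimal sets, which we call witnesses.

Our result is statistical. The algorithm competes with the exact optimum, which is NP-hard to compute, and it enumerates seed sets.

### 1.1 Motivating Example

Suppose that $n/2$ promoters reach an audience of size $F$ through one celebrity, whom each persuades with probability about $1/k$. If only promoters could be seeded, the reward would have variance of order $F^2$ for every $k$. But the learner can seed the celebrity directly.

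For promoters to be competitive, the audience must be divided among order $k$ intermediaries, and then the noise averages out. This network gives our lower bound. Our upper bound says that no other network is substantially harder.

## 2 Related Work

Below, $m$ is the number of edges, which can be of order $n^2$. Most of the bounds allow an approximation oracle, and we quote them for an exact one.

**Edge-level feedback.** Chen et al. (2016) analyze combinatorial UCB with triggered arms. Valko (2016) lists the understanding of semi-bandit feedback in influence maximization as open. Wen et al. (2017) obtain $\tilde O((n-k)m^{3/2}\sqrt T)$ without edge features and leave tightness unresolved. Wang and Chen (2017) improve this to $\tilde O(nm\sqrt T)$. Perrault et al. (2020) and Liu et al. (2022) obtain gap-dependent leading terms $\tilde O(n^2m/\Delta)$.

**Semi-bandit stochastic optimization.** Zhuo and Nagarajan (2026), Hu and Ghuge (2026), and Harada et al. (2026) study general problems with independent variables and bounded rewards. With one binary variable per edge, the rate in this line of work reads $\tilde O(n\sqrt{mT})$. This is the best earlier rate that we know for general networks. Our leading term improves it by a factor of $(n/\mathrm{OPT})\sqrt{km/n}$.

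**Other feedback.** Carpentier and Valko (2016) study one seed and one diffusion step. Vaswani et al. (2017) use pairwise feedback and a surrogate objective. Node-level feedback admits $\tilde O(\sqrt T)$ regret under additional assumptions (Li et al., 2020; Yang and Truong, 2021; Zhang et al., 2021). Our lower bound shows that for independent cascades it is nevertheless harder than edge-level feedback.

## 3 Problem Formulation

There are $n\ge2$ nodes. Each ordered pair $e=(u,w)$ of distinct nodes is an edge with tail $u$, head $w$ and unknown probability $p_e\in[0,1]$. Absent links have $p_e=0$. In a *live-edge graph*, each edge is independently live with probability $p_e$ and dead with probability $q_e=1-p_e$.

Let $A(S)$ be the set of nodes reachable from $S$ along live edges. Define
$$\sigma(S)=\mathbb E|A(S)|,\qquad P_u(S)=\mathbb P(u\in A(S)),\qquad \mathrm{OPT}=\max_{|S|\le k}\sigma(S).$$
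We write $f=\sigma/n$ and $\varphi=\mathrm{OPT}/n\ge k/n$. The value of $f$ under probabilities $p'$ is $f(S;p')$.

In round $t$ the learner chooses any set $S_t$ of at most $k$ nodes, and a fresh live-edge graph is drawn. Under *edge-level feedback* it sees the state of every edge whose tail is in $A(S_t)$. Under *node-level feedback* it sees only which nodes are activated at each diffusion step.

**Definition 1 (Regret).** $\mathrm{Reg}(T)=T\cdot\mathrm{OPT}-\mathbb E\sum_{t=1}^T\sigma(S_t)$.

**Definition 2 (Reverse reachable set; Borgs et al., 2014).** Draw a live-edge graph and an independent uniform node $v$. Let $R$ be the set of nodes that reach $v$, including $v$, and let $y_S=\mathbb I\{S\cap R=\emptyset\}$. Then $f(S)=\mathbb E[1-y_S]$.

Throughout, $L=\lceil10\ln(2nT)\rceil$, and $\lesssim$ hides universal constants.

## 4 Witness-Set Elimination

Algorithm 1 follows the elimination template of Even-Dar et al. (2006). It keeps a family $\mathcal A$ of candidate sets. In each phase it first plays $k$ witnesses, chosen so that what any candidate misses is also missed by enough witnesses. It then explores rarely observed nodes. Finally it repeats these plays, so that the samples used for estimation are independent of the sample sizes.

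**Algorithm 1: WSE** (stopped after $T$ rounds)

*Warm-up.* Cover the nodes by $\lceil n/k\rceil$ seed sets and sweep through them $n^2kL$ times. In each sweep, record the outgoing edges of every node the first time it is seeded. This gives $n^2kL$ independent live-edge graphs. Draw one reverse reachable set from each, and let $\bar{\mathbb E}$ be their empirical average. With maxima over sets of size $k$, put
$$\bar f(S)=\bar{\mathbb E}[1-y_S],\qquad \bar\varphi=\max\bar f+\tfrac1n,\qquad \mathcal A=\{S:|S|=k,\ \bar f(S)\ge\max\bar f-\tfrac2n\}.$$

*For $M=k,2k,4k,\dots$:*

1. **Witnesses.** Choose $(W_1,\dots,W_k)\in\mathcal A^k$ to maximize $\bar{\mathbb E}\sum_{i=1}^{X}1/i$, where $X=\sum_{i=1}^k y_{W_i}$. Play each $W_i$ for $M/k$ rounds.

2. **Coverage.** Repeat for $M$ rounds. Let $K_u$ count the activations of $u$ so far in this phase. Let $\tilde p$ be the corresponding empirical edge frequencies, with value $0$ if $K_u=0$. Put $b_u=\min\{1,16nL/K_u\}$ and play a set $S\in\mathcal A$ maximizing
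$$g(S;\tilde p)=\mathbb E_{\tilde p}\Big[1-\prod_{u\in A(S)}(1-b_u)\Big].$$

3. **Replay.** Freeze the counts $K_u$. Call $u$ *rich* if $K_u\ge64n^2L$ and *poor* otherwise. For rich $u$, let $N_u$ be the power of two in $(K_u/16,K_u/8]$. Play the $2M$ sets of steps 1 and 2 again. Let $\hat p_{uw}$ be the empirical frequency in the first $N_u$ replay observations of $u$. Use $0$ if $u$ is poor or has too few observations.

4. **Elimination.** Keep the sets with $f(S;\hat p)\ge\max_{S'\in\mathcal A}f(S';\hat p)-2\varepsilon_M$, where
$$\varepsilon_M=C\Big(\bar\varphi L^{5/2}\sqrt{\frac n{kM}}+\frac{n^3L^2}{M}\Big)$$
and $C$ is a sufficiently large universal constant.

The next lemma shows that this confidence width is valid.

**Lemma 3.** *With probability $1-O(1/(nT))$ the following hold. The warm-up keeps an optimal set, keeps only sets with $\sigma(S)\ge\mathrm{OPT}-4$, and gives $\varphi\le\bar\varphi\le3\varphi$. In every completed phase, $|f(S;\hat p)-f(S)|\le\varepsilon_M$ for all $S\in\mathcal A$.*

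It yields our main theorem.

**Theorem 4.** *For every instance and every $k\le n$, WSE with edge-level feedback satisfies*
$$\mathrm{Reg}(T)\lesssim \mathrm{OPT}\sqrt{\frac{nT}{k}}\,L^{5/2}+n^4L^3 .$$
*If every suboptimal set of size $k$ has $\sigma(S)\le \mathrm{OPT}-\Delta$, then also*
$$\mathrm{Reg}(T)\lesssim \frac{\mathrm{OPT}^2\,nL^5}{k\Delta}+n^4L^3.$$

*Proof sketch.* Step 2 ensures $\sum_{u\text{ rich}}P_u(S)/N_u\lesssim nL/M$ for all candidates. Up to lower-order terms, the estimation error is then linear in $\hat p-p$.

Every candidate has marginal gains $O(\varphi/k)$. A node activated with probability at most $1/2$ therefore contributes variance $O(\varphi^2P_u(S)/(k^2N_u))$. A union bound over the $n^k$ candidates costs only one of the two factors of $k$.

For reliably activated nodes, we group nodes by sample size and split the error into three parts. The first again has small variance. The second comes from a few rare edge failures and is bounded in absolute value. The third is the error that these nodes would cause if they were seeds. We bound its expected supremum using the witnesses, and then apply Talagrand's inequality. Appendix A gives the full proof. ∎

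## 5 Lower Bounds for Both Feedback Models

We now show that the leading term cannot be improved, and that it requires edge-level feedback.

**Theorem 5.** *Let $k\le n/32$, $5k\le F\le n$ and $T\ge n$. For every algorithm there is an instance with $\mathrm{OPT}\le F$ on which*
$$\mathrm{Reg}(T)\gtrsim\begin{cases}F\sqrt{nT/k}&\text{under edge-level feedback,}\\ F\sqrt{nT}&\text{under node-level feedback.}\end{cases}$$

The proof is in Appendix B. Since $n^4\le F\sqrt{nT/k}$ when $T\ge n^7k/F^2$, the two theorems give the following.

**Corollary 6.** *Let $k\le n/32$, $5k\le F\le n$ and $T\ge n^7k/F^2$. Over instances with $\mathrm{OPT}\le F$, the minimax regret with edge-level feedback is $\tilde\Theta(F\sqrt{nT/k})$. With node-level feedback it is larger by a factor of $\tilde\Omega(\sqrt k)$.*

## 6 Conclusion

We determined the long-horizon minimax regret of online influence maximization with edge-level feedback, up to logarithmic factors, jointly in $n$, $k$, $\mathrm{OPT}$ and $T$. We also separated edge-level from node-level feedback.

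We have not optimized the additive $n^4$ term, and we give no matching node-level upper bound. It also remains open whether the edge-level rate can be attained with polynomially many calls to an offline oracle.

## A Regret Analysis of WSE

### A.1 Conventions and standard inequalities

The activation of $u$ does not depend on the edges leaving $u$. We may therefore draw in advance an i.i.d. list of outgoing edge states for each node, and read the next entry at each activation. Each phase uses one family of lists for steps 1–2 and another for step 3.

In the analysis, $\hat p$ is defined on rich nodes from the first $N_u$ entries of the replay lists. These entries are independent of everything before the replay. Lemma 8 shows that the algorithm observes all of them.

"With high probability" means with probability $1-O(n^3Te^{-L})$. We use four standard facts.

**(F1)** Let $Y_1,\dots,Y_N\in[0,1]$ be adapted, with conditional means $\bar Y_i$. Each of $\sum Y_i\le2\sum\bar Y_i+s$ and $\sum\bar Y_i\le2\sum Y_i+2s$ fails with probability at most $e^{-s}$.

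**(F2)** The mean $\hat p$ of $N$ independent Bernoulli$(p)$ variables satisfies $\mathrm{kl}(\hat p,p)\le L/N$ and $|\hat p-p|\le\sqrt{2p(1-p)L/N}+L/N$, except with probability $4e^{-L}$.

**(F3)** $\sum_\omega(\sqrt{P'(\omega)}-\sqrt{P(\omega)})^2\le\mathrm{KL}(P'\|P)$. In particular, $|\sqrt{P'(E)}-\sqrt{P(E)}|\le\sqrt{\mathrm{KL}(P'\|P)}$ for every event $E$.

**(F4)** Let $\xi_i$ be independent and centered. Consider finitely many sums $\sum_ic_i\xi_i$, each with variance at most $\tau^2$ and with $|c_i\xi_i|\le\rho$. Let $s\ge1$. By Bernstein's inequality, any one sum has absolute value $\lesssim\tau\sqrt s+\rho s$, except with probability $2e^{-s}$. By Talagrand's inequality (Massart, 2000), the largest absolute value $Y$ satisfies $Y\lesssim\mathbb EY+\tau\sqrt s+\rho s$, except with probability $e^{-s}$.

### A.2 Warm-up and coverage

Put $\nu=5\varphi/k$. For the witnesses of a phase, put $x=(1+X)/k$, which is a function of $R$.

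**Lemma 7.** *With high probability the warm-up claims of Lemma 3 hold and, in every phase, for all $S,S'\in\mathcal A$ and all nodes $w$,*
$$\mathbb P(y_S=1,\ w\in R)\le\nu,\tag{1}$$
$$\mathbb E\big[|y_S-y_{S'}|/x\big]\le18\varphi.\tag{2}$$

*Proof.* Hoeffding's inequality gives $|\bar f-f|\le1/n$ on all sets of size $k$, except with probability $2n^ke^{-2kL}$. The warm-up claims follow. Moreover, every $S\in\mathcal A$ has $f(S)\ge\varphi-4\varphi/k$ and $\bar f(S)\le2\varphi$.

The left side of (1) equals $f(S\cup\{w\})-f(S)$, so we may assume $w\notin S$. If $S\cup\{w\}$ meets $R$, it still does so with probability at least $k/(k+1)$ after a uniformly random element is deleted. Hence $f(S\cup\{w\})\le(1+1/k)\varphi$, which gives (1).

For (2) we use the swap argument for proportional approval voting (Aziz et al., 2017). Replacing $W_i$ by $S$ cannot increase the objective in step 1. For a fixed $R$, the changes summed over $i$ equal $(k-X)/(1+X)$ if $y_S=1$, and are at least $-1$ otherwise. Therefore
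$$\bar{\mathbb E}\Big[y_S\frac{k-X}{1+X}\Big]\le\bar f(S).$$
Since $1/x\le1+(k-X)/(1+X)$,
$$\frac{|y_S-y_{S'}|}{x}\le(1-y_S)+(1-y_{S'})+(y_S+y_{S'})\frac{k-X}{1+X}.$$
The empirical mean of the left side is thus at most $8\varphi$.

Apply (F1) with $s=k^2L$ to $|y_S-y_{S'}|/(1+X)$, for each of the at most $n^{3k^2}$ tuples $(S,S',W_1,\dots,W_k)$. The true mean in (2) is then at most $16\varphi+2k^2/n^2\le18\varphi$. ∎

The next lemma uses inverse-count exploration, as in Ménard et al. (2021). Let $\pi_u$ be the fraction of indices $i$ with $P_u(W_i)>1/2$.

**Lemma 8.** *In a completed phase, with high probability, all $S\in\mathcal A$ satisfy*
$$\sum_{u\text{ rich}}\frac{P_u(S)}{N_u}\lesssim\frac{nL}M,\qquad \mathbb P(A(S)\text{ contains a poor node})\lesssim\frac{n^3L^2}{M}.\tag{3}$$
*Also, every rich $u$ is observed at least $N_u$ times in the replay, and*
$$\pi_u\le96N_u/M.\tag{4}$$

*Proof.* By (F2) and a union bound over edges and counts, $\mathrm{kl}(\tilde p_{uw},p_{uw})\le L/K_u$ whenever $K_u\ge1$.

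Fix a round of step 2 and a set $S$. Process the active nodes one at a time. At node $u$, stop with probability $b_u$, and otherwise reveal its outgoing edges. The stopping probability is $\tilde g=g(S;\tilde p)$ under $\tilde p$ and $g=g(S;p)$ under $p$.

Edges are revealed only if $b_u<1$, in which case $nL/K_u=b_u/16$. By the chain rule, the divergence of the process under $\tilde p$ from the process under $p$ is at most
$$\sum_u\mathbb P_{\tilde p}(u\text{ is processed})\,b_u/16=\tilde g/16.$$
By (F3), $\frac34\sqrt{\tilde g}\le\sqrt g\le\frac54\sqrt{\tilde g}$. The played set therefore maximizes $g(\cdot\,;p)$ over $\mathcal A$ within a factor of 3.

Over step 2, the realized values $1-\prod_{u\in A(S_t)}(1-b_u)$ sum to at most $n(1+16nL(1+\ln T))\lesssim n^2L^2$. By (F1), their conditional means also sum to $O(n^2L^2)$. The $b_u$ never increase, so their final values give $g(S;p)\lesssim n^2L^2/M$ for all $S\in\mathcal A$.

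The $b_u$ of rich nodes sum to at most $1/4$. Hence $g(S;p)\ge\frac12\sum_{u\text{ rich}}P_u(S)b_u$, which gives the first bound in (3). Poor nodes have $b_u\ge1/(4n)$, which gives the second.

Finally, let $\lambda_u$ be the sum of $P_u(S_t)$ over steps 1–2, and let $K'_u$ be the replay count. By (F1),
$$K_u\le2\lambda_u+L,\qquad \lambda_u\le2K_u+2L,\qquad \lambda_u\le2K'_u+2L.$$
For rich $u$ these give $K'_u\ge K_u/8\ge N_u$ and $\pi_uM/2\le\lambda_u\le48N_u$. ∎

### A.3 Linearization

For a seed set $S$ and an edge $e=(u,w)$, write $A=A(S)$ and
$$a_e=\mathbb P(y_S=1,\ u\in A,\ w\in R),\qquad \theta_e=\frac{p_e}{q_e},\qquad \zeta_e=\frac{\hat p_e-p_e}{q_e}.$$
If $p_e=1$, set $\theta_e=\zeta_e=0$. Such an edge is estimated exactly when its tail is rich. For rich $u$, the variables $\zeta_{uw}$ are independent and centered, with variances $\theta_{uw}/N_u$. We write $\theta(B,R)=\sum_{u\in B,w\in R}\theta_{uw}$, and similarly $\zeta(B,R)$.

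The event defining $a_e$ says that $e$ is dead, that $S$ does not reach $v$, and that making $e$ live connects them. The Margulis–Russo formula (Russo, 1981) thus gives, for $p_e<1$,
$$\frac{\partial f(S)}{\partial p_e}=\frac{a_e}{q_e}\le P_u(S).\tag{5}$$

**Lemma 9.** *Suppose (3) holds. With high probability, for all $S\in\mathcal A$,*
$$\Big|f(S;\hat p)-f(S)-\sum_{u\text{ rich}}\sum_wa_{uw}\zeta_{uw}\Big|\lesssim\frac{n^3L^2}M.$$

*Proof.* Assume (F2) for all edges with rich tails. Let $p'$ equal $\hat p$ on these edges and $p$ on the others. Reveal the edges leaving active nodes one at a time, by a fixed rule. Let $P'$ and $P$ be the laws of this transcript under $p'$ and $p$, with expectations $\mathbb E'$ and $\mathbb E$.

Put $Y=\sum_{u\in A,\ u\text{ rich}}nL/N_u$. Then $Y\le1/4$, and $\mathbb EY\lesssim n^2L^2/M$ by (3). The chain rule gives $\mathrm{KL}(P'\|P)\le\mathbb E'Y$. The Donsker–Varadhan inequality gives
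$$2\mathbb E'Y\le\mathrm{KL}(P'\|P)+\ln\mathbb Ee^{2Y}\le\mathbb E'Y+4\mathbb EY.$$
Hence $\mathrm{KL}(P'\|P)\le\mathbb E'Y\le4\mathbb EY$.

The cascades under $\hat p$ and $p'$ can be coupled to agree unless they reach a poor node. By (F3) and (3),
$$|f(S;\hat p)-f(S;p')|\le2\,\mathbb P(A\text{ contains a poor node})+8\mathbb EY\lesssim n^3L^2/M.$$

We next telescope as in the simulation lemma (Kearns and Singh, 2002). When $e$ is about to be revealed, let $G_e\in[-1,1]$ be the difference in expected $|A|/n$ between $e$ being live and dead, with all later edges drawn from $p$. Put $D=\sum_{e\text{ revealed}}(p'_e-p_e)G_e$. Then $f(S;p')-f(S)=\mathbb E'D$.

The same identity for a change of one coordinate shows that $\mathbb E[\mathbb I\{e\text{ revealed}\}G_e]=\partial f(S)/\partial p_e$. By (5), $\mathbb ED$ is the linear term in the statement.

By Pinsker's and the Cauchy–Schwarz inequalities, $|D|\le\sum_{u\in A,\ u\text{ rich}}n\sqrt{L/N_u}\le n\sqrt Y$. Factor $P'-P=(\sqrt{P'}-\sqrt P)(\sqrt{P'}+\sqrt P)$. Cauchy–Schwarz and (F3) give
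$$|\mathbb E'D-\mathbb ED|\le\sqrt{\mathrm{KL}(P'\|P)}\,\sqrt{2\mathbb E'D^2+2\mathbb ED^2}\le7n\,\mathbb EY\lesssim n^3L^2/M.\qquad∎$$

### A.4 Four inequalities for cascades

For $e=(u,w)$ define $c_e=\mathbb P(y_S=1,\ u\notin A\cup R,\ w\in R)$. When $y_S=1$, the sets $A$ and $R$ are disjoint, so
$$a_e+c_e=\mathbb P(y_S=1,\ u\notin R,\ w\in R).$$

**Lemma 10.** *Let $S$ and $B$ be any sets of nodes, and let $r=|R\cap B|$. In (a) and (b), assume that $S$ satisfies (1).*

*(a) $a_e+c_e\le\nu$ and $a_e\le P_u(S)(a_e+c_e)$.*

*(b) $\sum_w\theta_{uw}c_{uw}\le\nu$. If $P_u(S)\le1/2$, then $\sum_w\theta_{uw}(a_{uw}+c_{uw})\le2\nu$.*

*(c) For every integer $s\ge0$, $\ \mathbb E[y_S\,\mathbb I\{r\le s\}\,\theta(B\cap A,R)]\le(s+1)f(S)$.*

*(d) Let $\mathcal E$ be the event that $r\ge1$ and $\sum_{e\in(B\setminus R)\times R}\min\{\theta_e/r,1\}>3L$. Then $\mathbb P(\mathcal E)\le2ne^{-L}$.*

*Proof.* (a) The first bound follows from (1). For the second, condition on $v$ and on $R=R_0$, where $R_0$ avoids $S$ and $u$. This involves only edges with heads in $R_0$, and all edges entering $R_0$ from outside are dead. Thus $A$ is the set reached in the unconditioned graph on the complement of $R_0$. It contains $u$ with probability at most $P_u(S)$.

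(b) Making a dead edge $e$ live multiplies the probability of a graph by $\theta_e$. In the event defining $c_{uw}$, the edge $(u,w)$ is dead. After it is made live, $A$ is unchanged, so $y_S=1$ and $u\in R$.

In the new graph, $(u,w)$ is the only live edge from $u$ into the set of nodes that reach $v$ without visiting $u$. The resulting events are therefore disjoint over $w$, and
$$\sum_w\theta_{uw}c_{uw}\le\mathbb P(y_S=1,\ u\in R)\le\nu.$$
If $P_u(S)\le1/2$, part (a) gives $a_e\le c_e$, and the second claim follows.

(c) By the same change of one edge, the left side is at most the expected number of live edges $e$ with the following properties:

- The tail of $e$ is in $B$.
- $S$ reaches $v$, but does not once $e$ is deleted.
- At most $s$ nodes of $B$ reach $v$ once $e$ is deleted.

Fix a simple live path from $S$ to $v$. All such edges lie on it. If the first of them is deleted, the tails of the others still reach $v$, and these tails are distinct nodes of $B$. So there are at most $s+1$ such edges, and there are none unless $S$ reaches $v$.

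(d) Explore backwards from $v$. Repeatedly query an unqueried edge from an undiscovered node to a discovered one, and add its tail if it is live. At the end, every edge of $(B\setminus R)\times R$ has been queried and is dead. At most $r$ queried edges with tails in $B$ are live.

Fix $s\ge1$. For each query with tail in $B$, take a factor $1+\theta_e/(2s)$ if the edge is dead and $1-1/(2s)$ if it is live. Each factor has conditional mean at most 1, so the product has mean at most 1. On $\{r=s\}$ the live factors multiply to at least $1/2$. Markov's inequality gives
$$\mathbb P\Big(r=s,\ \sum_{e\in(B\setminus R)\times R}\ln\big(1+\tfrac{\theta_e}{2s}\big)>L\Big)\le2e^{-L}.$$
Use $\ln(1+z/2)\ge\min\{z,1\}/3$ and sum over $s\le n$. ∎

### A.5 The linear term

Condition on the history before a replay, and assume (1), (2) and (4). Fix a power of two $N$, and let $U$ be the set of rich nodes with $N_u=N$. For $S\in\mathcal A$ put
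$$\eta=\frac1N\sum_{u\in U}P_u(S),\qquad Z(S)=\sum_{u\in U}\sum_wa_{uw}\zeta_{uw}.$$

**Lemma 11.** *With high probability, for all $S\in\mathcal A$,*
$$|Z(S)|\lesssim\varphi L^{3/2}\sqrt{\eta/k}+\varphi/\sqrt M+nL\eta.$$

*Proof.* Let $B=B(S)=\{u\in U:P_u(S)>1/2\}$, $j=|B|$ and $r=|R\cap B|$. Then $j/N\le2\eta$, and (1) gives
$$\mathbb E[y_Sr]\le\nu j.\tag{6}$$
For $e=(u,w)$ with $u\in B$, write $a_e=\mu_w-c'_e+a'_e+a''_e$, where
$$\begin{aligned}
\mu_w&=\mathbb P(y_S=1,\ w\in R,\ r=0),\\
c'_e&=\mathbb P(y_S=1,\ w\in R,\ r=0,\ u\notin A)\le c_e,\\
a'_e&=\mathbb P(y_S=1,\ w\in R,\ r\ge1,\ u\in A,\ \theta_e\le r,\ \mathcal E^c),\\
a''_e&=\mathbb P(y_S=1,\ w\in R,\ r\ge1,\ u\in A,\ \{\theta_e>r\}\cup\mathcal E).
\end{aligned}$$
Each event forces $e$ to be dead, so each quantity is at most $\min\{\nu,q_e\}$. None depends on the replay samples. We bound three contributions to $Z(S)$.

**Part 1: small variance.** Let $\ell_e=a_e$ for tails in $U\setminus B$, and $\ell_e=a'_e-c'_e$ for tails in $B$.

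For $u\in U\setminus B$, Lemma 10(a,b) gives $\sum_w\theta_{uw}\ell_{uw}^2\le2\nu^2P_u(S)$.

For tails in $B$ we have $\ell_e^2\le\nu(a'_e+c'_e)$. Lemma 10(b) gives $\sum_e\theta_ec'_e\le\nu j$. The definition of $\mathcal E$ and (6) give $\sum_e\theta_ea'_e\le3L\,\mathbb E[y_Sr]\le3L\nu j$.

Thus $\sum_e\ell_e\zeta_e$ has variance $\lesssim L\nu^2\eta$. One sample of one edge contributes at most $|\ell_e|/(q_eN)\le2\eta$ in absolute value. Here we used (5) for tails outside $B$, and $1/N\le j/N$ for tails in $B$. Bernstein's inequality with $s=kL$ and a union bound over at most $n^k$ sets give
$$\Big|\sum_e\ell_e\zeta_e\Big|\lesssim\varphi L\sqrt{\eta/k}+kL\eta.\tag{7}$$

If $B$ is empty we are done, so assume $j\ge1$.

**Part 2: rare failures.** By (F2), $|\zeta_e|\le\sqrt{2\theta_eL/N}+L/(q_eN)$ for all edges with tails in $U$ and $p_e<1$. Hence
$$\Big|\sum_ea''_e\zeta_e\Big|\le\sqrt{\frac{2L}N}\sum_ea''_e\sqrt{\theta_e}+\frac{njL}N.$$

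The event $\mathcal E$ contributes to $\sum_ea''_e\sqrt{\theta_e}$ at most
$$\sum_e\sqrt{\theta_e}\sqrt{q_e\mathbb P(\mathcal E)}\le nj\sqrt{2ne^{-L}}\le\sqrt j/n\le\varphi\sqrt{j/k}.$$

Put $\Theta=\theta(B\cap A,R)$. When $r\ge1$ and $\mathcal E$ fails, at most $3L$ edges of $(B\setminus R)\times R$ have $\theta_e>r$. By Cauchy–Schwarz, the remaining contribution is at most
$$\mathbb E\big[y_S\mathbb I\{r\ge1\}\sqrt{3L\Theta}\big]\le\sqrt{3L\;\mathbb E[y_Sr]\;\mathbb E\big[y_S\mathbb I\{r\ge1\}\Theta/r\big]}.$$
By Lemma 10(c), each range $2^i\le r<2^{i+1}$ adds at most $2\varphi$ to the last expectation. That expectation is therefore at most $\varphi L$. With (6) we obtain
$$\Big|\sum_ea''_e\zeta_e\Big|\lesssim\varphi L^{3/2}\sqrt{\eta/k}+nL\eta.\tag{8}$$

**Part 3: nodes that act as seeds.** The remaining term is
$$Z^\circ(S)=\sum_{u\in B}\sum_w\mu_w\zeta_{uw}=\mathbb E_R\big[y_S\,\mathbb I\{r=0\}\,\zeta(B,R)\big],$$
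where $\mathbb E_R$ averages over $R$ with $\zeta$ held fixed. Fix a set $B$ that occurs, and let $Y_B$ be the maximum of $|Z^\circ(S)|$ over the candidates with $B(S)=B$.

Put $\beta_u=\mathbb E_R[\mathbb I\{r=0\}\theta(\{u\},R)]$. Apply Lemma 10(c) with seed set $B$ and $s=0$, and then (6):
$$\sum_{u\in B}\beta_u\le f(B)\le f(S)+\mathbb E[y_Sr]\le\varphi+\nu j.\tag{9}$$
Since $\mu_w\le\nu$, each $Z^\circ(S)$ has variance at most $\tau^2=\nu(\varphi+\nu j)/N$. One sample of one edge contributes at most $1/N$.

To bound $\mathbb EY_B$, fix a candidate $S_0$ with $B(S_0)=B$. By Cauchy–Schwarz and (2),
$$|Z^\circ(S)-Z^\circ(S_0)|^2\le18\varphi\;\mathbb E_R\big[x\,\mathbb I\{r=0\}\,\zeta(B,R)^2\big].$$
The right side does not depend on $S$. Averaging over the samples gives
$$\mathbb EY_B\le\tau+\sqrt{18\varphi\Gamma/N},\qquad \Gamma=\mathbb E_R\big[x\,\mathbb I\{r=0\}\,\theta(B,R)\big].$$

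Recall that $x=(1+\sum_iy_{W_i})/k$. For $u\in B$, the quantity $\mathbb E_R[y_{W_i}\mathbb I\{r=0\}\theta(\{u\},R)]$ is always at most $\beta_u$. If $P_u(W_i)\le1/2$, it is at most $2\nu$, by Lemma 10(b) *applied to the witness $W_i$*. Using (9) and $\pi_u\le\min\{1,96N/M\}$,
$$\Gamma\le\sum_{u\in B}\Big(\frac{\beta_u}k+2\nu+\pi_u\beta_u\Big)\lesssim\nu j+\frac{\varphi N}M.$$

At most $n^{\min\{j,k\}}$ sets $B$ of size $j$ occur. Apply Talagrand's inequality to each with $s=L\min\{j,k\}$. The total failure probability over all $j$ is at most $n^2e^{-L}$. Also,
$$\tau^2s\le\frac{L(\nu\varphi j+k\nu^2j)}N\lesssim\frac{L\varphi^2j}{kN}.$$
Since $j/N\le2\eta$, we conclude that
$$|Z^\circ(S)|\lesssim\varphi\sqrt{L\eta/k}+\varphi/\sqrt M+L\eta.\tag{10}$$
Adding (7), (8) and (10) proves the lemma. ∎

### A.6 Proofs of Lemma 3 and Theorem 4

*Proof of Lemma 3.* There are at most $L$ phases and at most $L$ values of $N$ in each. So Lemmas 7, 8, 9 and 11 hold throughout, except with probability $O(L^2n^3Te^{-L})=O(1/(nT))$.

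Fix a phase and a candidate $S$. By (3), the values of $\eta$ for the different $N$ sum to $O(nL/M)$. Summing Lemma 11 over $N$ with Cauchy–Schwarz bounds the linear term by a constant times
$$\varphi L^{5/2}\sqrt{\frac n{kM}}+\frac{\varphi L}{\sqrt M}+\frac{n^2L^2}M.$$
Add the remainder from Lemma 9, and use $k\le n$ and $\varphi\le\bar\varphi$. None of the constants depends on $C$, so a large enough $C$ proves the claim. ∎

*Proof of Theorem 4.* The failure event of Lemma 3 contributes $O(1)$ regret. The warm-up contributes at most $2n^4L$, and the first phase at most $16k$.

On the event of Lemma 3, an optimal set always survives. Every set that survives phase $M$ has $\mathrm{OPT}-\sigma(S)\le4n\varepsilon_M$. The next phase has at most $8M$ rounds, so its regret is at most
$$32nM\varepsilon_M\lesssim\mathrm{OPT}\,L^{5/2}\sqrt{nM/k}+n^4L^2.$$
Summing over the geometric sequence $M\le T$ gives the first bound.

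For the second bound, the phases in which the second term of $\varepsilon_M$ dominates contribute $O(n^4L^3)$ in total. In the others, regret is incurred only if $4n\varepsilon_M\ge\Delta$, which forces $M\lesssim\mathrm{OPT}^2nL^5/(k\Delta^2)$. Summing over these $M$ finishes the proof. ∎

## B Proof of the Lower Bounds

We prove Theorem 5 by a change of measure in the style of Auer et al. (2002).

**The instances.** Take $d=\lfloor n/2\rfloor\ge16k$ *hubs* and $4k$ *gates*. Let $s=\max\{1,\lfloor F/(8k)\rfloor\}$. Each gate has edges of probability 1 to $s-1$ private followers, and forms a *cluster* with them. The remaining nodes are isolated. We have $F/4\le4ks\le n/2$ and $\mathrm{OPT}\le k+4ks\le F$.

Each hub is independently *good* with probability $k/d$, and *ordinary* otherwise. An ordinary hub has an edge of probability $p=1/(2k)$ to every gate. For a good hub this probability is $p'=(1+\delta)p$, where
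$$\delta=\sqrt{\frac d{1024\,\kappa T}}\le\frac12,\qquad \kappa=\begin{cases}k&\text{for edge-level feedback,}\\1&\text{for node-level feedback.}\end{cases}$$

**Regret in one round.** Suppose $S$ contains $j$ hubs, of which $i$ are good, and meets $g\le k-j$ clusters. Then
$$\sigma(S)\le k+4ks-s(4k-g)(1-p)^{j-i}(1-p')^i.$$
Since $1-g/(4k)=1-gp/2\ge(1-p)^g$, it follows that
$$\sigma(S)\le\Psi(i):=k+4ks\big(1-(1-p)^{k-i}(1-p')^i\big).$$

Let $G$ be the number of good hubs and $i^*=\min\{k,G\}$. A set of $k$ hubs attains $\Psi(i^*)$. As $(1-p')^k\ge1/4$, each increment of $\Psi$ is at least $ks\,p\delta\ge F\delta/(32k)$. Hence
$$\mathrm{OPT}-\sigma(S)\ge(i^*-i)\frac{F\delta}{32k}.\tag{11}$$
Moreover, $\mathbb Ei^*=k-\frac12\mathbb E|G-k|\ge k-\frac12\sqrt k\ge k/2$.

**Information.** Let $P_u^0$ and $P_u^1$ be the joint laws of the history and the other hubs' types, given that hub $u$ is ordinary or good. Put $\mathrm{KL}_u=\mathrm{KL}(P^0_u\|P^1_u)$. Hubs have no incoming edges, so only rounds that seed $u$ contribute to $\mathrm{KL}_u$. We use $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$.

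Under edge-level feedback, such a round contributes at most $4k\,\mathrm{kl}(p,p')\le8\delta^2$.

Under node-level feedback, the observation is determined by which unseeded gates are activated, and these events are independent. Suppose $j$ hubs are seeded. Making $u$ good changes the probability of missing a gate by at most $p\delta$. The new probability lies in $[1/4,\,1-jp/2]$. The round therefore contributes at most $4k\cdot8p\delta^2/j=16\delta^2/j$.

In either model, these bounds sum to at most $16\kappa\delta^2$ over the hubs seeded in one round. Conditioning on $u$ being ordinary at most doubles the expectation of a nonnegative variable. Thus
$$\sum_u\mathrm{KL}_u\le32\kappa\delta^2T=d/32.$$

**Conclusion.** Let $T_u$ be the number of rounds that seed hub $u$. The same conditioning bound gives $\sum_u\mathbb E^0_uT_u\le2kT$. By Pinsker's and the Cauchy–Schwarz inequalities, the expected total number of good seeds is
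$$\frac kd\sum_u\mathbb E^1_uT_u\le\frac kd\Big(2kT+T\sqrt{\tfrac d2\textstyle\sum_u\mathrm{KL}_u}\Big)\le\frac{kT}4.$$
By (11), the regret averaged over the instances is at least
$$\Big(\frac{kT}2-\frac{kT}4\Big)\frac{F\delta}{32k}=\frac F{4096}\sqrt{\frac{dT}\kappa}.$$
Some instance attains at least this average, which proves Theorem 5. ∎
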